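\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\usepackage[margin=1in]{geometry}
\setlist[enumerate]{label=(\roman*),leftmargin=*}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\bg}{\mathbf g}
\newcommand{\Lg}{\mathbf L_{\bg}}
\newcommand{\cO}{\mathcal O}
\newcommand{\mm}{\mathfrak m}
\newcommand{\ii}{\mathrm i}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Condition numbers of positive liftings of semialgebraic sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a polynomial that is positive, with condition number $\kappa$, on a compact set $\{x\in\R^n:\bg(x)\ge0\}$. A positive lifting of $f$ is a polynomial $F(x,u)$ that is positive on a hypercube and satisfies $F(x,\bg(x))=f(x)$. Heijmans-Kuryatnikova, Vera and Zuluaga constructed liftings with condition number $O(\kappa^{2\mathbf L})$, where $\mathbf L$ is the {\L}ojasiewicz exponent of $\bg$. We ask for the best exponent that liftings of bounded degree can achieve for a given $\bg$. On every strictly feasible convex set it lies between $2\mathbf L-1$ and $2\mathbf L$, and a similar estimate holds without convexity. For irreducible facet-defining constraints in $n\ge3$ variables, we determine it when $\mathbf L=1$, and when the set is convex and given by one constraint. It equals $1$ if the constraints are nonsingular over $\CC$, and $2\mathbf L$ otherwise. Thus one singular point, even a nonreal one, forces the condition number to be squared. If no singular point is feasible, a degree of order $\log\kappa$ is necessary and sufficient to remove this loss.
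\end{abstract}

\section{Introduction}
Given $\bg=[g_1,\dots,g_m]\in\R[x]^m$, where $x=(x_1,\dots,x_n)$, consider the set
\[
S_\bg:=\{x\in\R^n:g_j(x)\ge0,\ j=1,\dots,m\}.
\]
We write $\|\cdot\|_{\sup}$ for the sup-norm on $[-1,1]^n$ and $|\cdot|$ for the Euclidean norm. Throughout, $S_\bg$ is nonempty and compact, and the data are scaled so that
\begin{equation}\label{eq:scale}
S_\bg\subset(-1,1)^n,\qquad \|g_j\|_{\sup}\le\tfrac12,\quad j=1,\dots,m.
\end{equation}
Let $T:=[-1,1]^n\times[0,1]^m$. Following \cite{KVZ,HKVZ}, a \emph{lifting} of $f\in\R[x]$ is a polynomial $F\in\R[x,u]$ with $F(x,\bg(x))=f(x)$. It is called \emph{positive} or \emph{nonnegative} if it is so on $T$. For $f>0$ on $S_\bg$ and a positive lifting $F$, the two condition numbers are
\[
\kappa(f):=\frac{\|f\|_{\sup}}{f_{\min}},\qquad
\kappa_T(F):=\frac{\max_TF}{\min_TF},\qquad\text{where } f_{\min}:=\min_{S_\bg}f.
\]
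A lifting transports nonnegativity certificates from $T$ to $S_\bg$, and $\kappa_T(F)$ controls their degree.

Let $G(x):=\max\{0,-g_1(x),\dots,-g_m(x)\}$. The {\L}ojasiewicz exponent $\Lg\ge1$ is the least $L$ such that $\dist(x,S_\bg)^L=O(G(x))$ on $[-1,1]^n$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\bg$ and may change from line to line.

\begin{theorem}[{\cite[Thm.~2]{HKVZ}}]\label{thm:source}
Every $f>0$ on $S_\bg$ of degree $d\ge1$ has a lifting $F=f+\tau|u-\bg(x)|^2$, with $\tau>0$, that is positive and satisfies $\kappa_T(F)\le C(d^2\kappa(f))^{2\Lg}$.
\end{theorem}

The final remarks of \cite{HKVZ} raise the possibility that another construction lowers $2\Lg$ to $\Lg$. We study instead the best exponent for each individual $\bg$, over all constructions. Call $\theta\ge1$ \emph{admissible} if for each $d$ there are $D$ and $C_d$ such that every $f>0$ on $S_\bg$ of degree at most $d$ has a positive lifting with
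\[
\deg F\le D,\qquad \kappa_T(F)\le C_d\,\kappa(f)^\theta .
\]
The \emph{lifting exponent} $\theta_\bg$ is the infimum of the admissible numbers. What is $\theta_\bg$?

Two notions enter the answer. A point $p\in\CC^n$ is \emph{singular} for $\bg$ if the gradients at $p$ of the constraints that vanish at $p$ are linearly dependent. As in Nie \cite{Nie}, $\bg$ is \emph{nonsingular} if it has no singular point in $\CC^n$. The linear independence constraint qualification (LICQ) excludes only singular points in $S_\bg$. It implies $\Lg=1$ \cite[Thm.~2.11]{BM}. Next, let
\[
S_0:=\{x\in\R^n:\bg(x)>0\},\qquad
S_j:=\{x\in\R^n:g_j(x)=0,\ \nabla g_j(x)\ne0,\ g_i(x)>0\text{ for }i\ne j\}.
\]
We call $\bg$ a \emph{facet description} if $g_j$ is irreducible and $S_j\neq\emptyset$ for $j=1,\dots,m$. In that case $S_0\ne\emptyset$, and each $g_j$ is irreducible over $\CC$, since it has a smooth real zero.

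The only earlier lower bound on $\theta_\bg$ that we know of is implicit in the optimal sum-of-squares rates announced in \cite{Opt}. There, Putinar certificates are shown to have degree $O(\kappa^{1/4})$ on the hypercube \cite[Thm.~2.10]{Opt}, and to need degree $\Omega(\kappa^{1/2})$ for one tuple with $\Lg=1$ that violates LICQ \cite[Thm.~2.23]{Opt}. This forces $\theta_\bg=2$ for that tuple. By the upper bounds in \cite[Thms.~2.2 and 2.19]{Opt}, such a comparison for a fixed objective cannot give an exponent above $2$, and it gives nothing under LICQ.

Lifting is an extension problem for positive polynomials. Nonnegative extension has been studied from curves by Scheiderer \cite[Sec.~5]{Sch} and Baldi et al.\ \cite[Sec.~5]{Stub}, and from analytic sets by Fernando \cite{Fer}. Our upper bound uses the multiplier correction from the exact penalty functions of Fletcher \cite{Fle} and Glad and Polak \cite{GP}, together with Nie's polynomial multiplier expressions \cite{Nie}. Our lower bound for singular constraints borrows a device from Benoist's construction of nonreal bad points \cite{Ben}. A condition imposed along a real arc of zeros persists on the whole complex curve, and it can fail to be satisfiable at a nonreal point of that curve.

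\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Constraints}&\textbf{Lifting exponent}&\textbf{Reference}\\
\midrule
General&$\theta_\bg\le2\Lg$&\cite[Thm.~2]{HKVZ}\\
One tuple with $\Lg=1$&$\theta_\bg=2$&implicit in \cite{Opt}\\
\midrule
$S_0\ne\emptyset$&$2\Lambda_\bg-1\le\theta_\bg\le2\Lambda_\bg$&Theorem~\ref{thm:general}\\
$S_0\ne\emptyset$, $S_\bg$ convex&$2\Lg-1\le\theta_\bg\le2\Lg$&Theorem~\ref{thm:general}\\
Convex body, $m=1$, $\Lg>1$&$\theta_\bg=2\Lg$&Theorem~\ref{thm:convex}\\
Nonsingular&$\theta_\bg=1$&Theorem~\ref{thm:regular}\\
Singular facet description, $n\ge3$&$\theta_\bg\ge2$&Theorem~\ref{thm:singular}\\
\bottomrule
\end{tabular}
\caption{Bounds on the lifting exponent. The number $\Lambda_\bg\in[\Lg/2,\Lg]$ is defined by \eqref{eq:Lambda}.}\label{tab}
\end{table}

\subsection*{Contributions}
The bounds in the lower part of Table~\ref{tab} hold for every tuple in the stated class.
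\begin{enumerate}
\item We locate $\theta_\bg$ in an interval of length one for every strictly feasible $\bg$ (Theorem~\ref{thm:general}). In particular, the exponent $\Lg$ is out of reach on every strictly feasible convex set with $\Lg>1$. If such a set is given by one constraint, the exponent in Theorem~\ref{thm:source} is optimal, already for linear $f$ (Theorem~\ref{thm:convex}).
\item For facet descriptions in $n\ge3$ variables, we prove that $\theta_\bg=1$ if $\bg$ is nonsingular and $\theta_\bg\ge2$ otherwise (Theorems~\ref{thm:regular} and~\ref{thm:singular}). Nothing is assumed about the type or the position of the singular point.
\item When such a description is singular but satisfies LICQ, the cost of lifting at degree $D$ is $\kappa+e^{-\Theta(D)}\kappa^2$. So degree $\Theta(\log\kappa)$ is needed, and suffices, to avoid the squaring (Corollary~\ref{cor:main}).
\end{enumerate}

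\subsection*{Outline}
Section~\ref{sec:prelim} shows that a lifting contains approximate Lagrange multipliers, and collects facts about algebraic curves. Section~\ref{sec:main} proves the bounds in Table~\ref{tab}. Its longest part, Section~\ref{sec:construction}, builds a badly conditioned objective from an arbitrary singular point. Section~\ref{sec:final} states what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Multipliers of a lifting}
The \emph{multipliers} of a lifting $F$ of degree at most $D$ are the polynomials
\[
a_j(x):=\frac{\partial F}{\partial u_j}(x,\bg(x)),\qquad j=1,\dots,m.
\]
Their degrees are at most $CD$. Part (i) below is a form of Glaeser's inequality for nonnegative functions.

\begin{lemma}\label{lem:mult}
Let $F$ be a nonnegative lifting of $f$ of degree at most $D$, where $D\ge1$, and let $M=\max_TF$.
\begin{enumerate}
\item On $S_\bg$ we have
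\[
\Big|\nabla f-\sum_ja_j\nabla g_j\Big|\le CD^2\sqrt{Mf},\qquad
|a_j|\,g_j\le f+CD^2g_j\sqrt{Mf}.
\]
\item On $[-1,1]^n$ we have $-f\le G\sum_j|a_j|+C_DMG^2$, where $C_D$ depends only on $\bg$ and $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Markov's inequality, the second derivatives of $F$ on $T$ are bounded by $M'=CD^4M$. Let $x\in S_\bg$, and let $e$ be a signed coordinate vector such that $(x,\bg(x))+se\in T$ for $0\le s\le\rho$. Then $0\le f(x)+s\,\partial_eF(x,\bg(x))+M's^2/2$ for these $s$. Optimizing over $s$ gives
\[
-\partial_eF(x,\bg(x))\le f(x)/\rho+\sqrt{2M'f(x)}.
\]
If $e$ decreases $u_j$, take $\rho=g_j(x)$. For every other $e$, \eqref{eq:scale} allows a constant $\rho$, and $f(x)\le\sqrt{Mf(x)}$. Since $\nabla f=\nabla_xF+\sum_ja_j\nabla g_j$, this proves (i).

For (ii), let $u_j=\max\{0,g_j(x)\}$, so that $F(x,u)\ge0$, and expand $F(x,\cdot)$ at $\bg(x)$. The second derivatives of $F$ on $[-1,1]^{n+m}$ are bounded by $C_DM$.
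\end{proof}

\begin{example}\label{ex:frustum}
Consider the simple polytope $|x_1|+|x_2|\le x_3$, $\frac14\le x_3\le\frac12$, with its six facet inequalities. Here $\Lg=1$. The polynomial $f=x_3^2-x_1^2-x_2/4$ is nonnegative on the polytope and vanishes on the two edges $x_2=0$, $x_1=\pm x_3$. The Lagrange multiplier of $x_3-x_1-x_2\ge0$ is $x_3+\frac18$ on one edge and $0$ on the other. The lines spanned by the edges meet at the origin, where these two expressions disagree. So polynomials of bounded degree cannot approximate the multiplier on both edges. After scaling as in \eqref{eq:scale}, Lemma~\ref{lem:mult}(i) shows that positive liftings of $f+\varepsilon$ of bounded degree have $M\varepsilon$ bounded below. Hence $\kappa_T(F)=\Omega(\varepsilon^{-2})$.
\end{example}

\subsection{Polynomials on algebraic curves}
Fix $p\in\CC^n$. Let $\cO$ be the ring of holomorphic germs at $p$ and $\mm$ its maximal ideal. We use two facts from \cite{GAGA}: $\cO$ is faithfully flat over the localization of $\CC[x]$ at $p$, and the polynomials vanishing on an algebraic set generate the ideal of its germ.

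A \emph{branch} is an injective holomorphic germ $(\CC,0)\to(\CC^n,p)$. Branches $\gamma_1,\dots,\gamma_s$ with distinct images normalize a reduced curve germ, and define a restriction map $\gamma^*:\cO\to\CC\{t\}^s$. Since normalization is finite \cite[Sec.~4.4]{dJP}, $\gamma^*\cO$ contains $t^N\CC\{t\}^s$ for some $N$. Multiplying by powers of an element of $\mm$ that vanishes on no branch, we get:
\begin{equation}\label{eq:cond}
\text{for every $K\ge0$ there is $N$ such that }\ t^N\CC\{t\}^s\subseteq\gamma^*(\mm^K).
\end{equation}
A rational function on an algebraic curve $Z$ is \emph{regular at $p$} if it agrees near $p$ with an element of $\cO$. The next lemma is an estimate of Bernstein--Walsh type.

\begin{lemma}\label{lem:approx}
Let $Z\subset\CC^n$ be an algebraic curve and $\lambda$ a rational function on $Z$ that is not regular at $p$. Let $E$ consist of one compact arc in each irreducible component of $Z$, avoiding the singular points of $Z$ and the poles of $\lambda$. There is $C$, depending on these data, such that $\max_E|a-\lambda|\ge e^{-CD}$ for all $D\ge1$ and all polynomials $a$ of degree at most $D$.
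\end{lemma}
\begin{proof}
Let $\gamma$ list the branches of $Z$ at $p$. By \eqref{eq:cond}, there is a linear functional $\ell$, depending on finitely many Laurent coefficients, with $\ell(\gamma^*\cO)=0$ and $\ell(\gamma^*\lambda)=1$.

On the compact Riemann surface of a component of $Z$, the function $a-\lambda$ is meromorphic. Its poles lie in a fixed finite set $\Pi$ and have order at most $CD$. Let $\mathcal G$ be the sum of the Green functions of the complement of the arc, with poles at the points of $\Pi$. The maximum principle gives
\[
\log|a-\lambda|\le\log\max_E|a-\lambda|+CD\,\mathcal G .
\]
Cauchy's estimates on fixed small circles around the points over $p$ now yield $1=|\ell(\gamma^*(a-\lambda))|\le e^{CD}\max_E|a-\lambda|$.
\end{proof}

\begin{lemma}\label{lem:bertini}
Let $X$ be an irreducible affine variety of dimension $e+1\ge2$ defined over $\R$, and $U$ a nonempty open set of smooth real points of $X$. Let $P\subset X$ be finite and stable under conjugation, let $h_1,\dots,h_e$ be real polynomials, and let $N\ge1$. Let $\mathcal V$ be the space of complex polynomials of degree at most $R$ that vanish to order $N$ at $P$, where $R$ is large.

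Then every nonempty Zariski open subset of $\prod_i(h_i+\mathcal V)$ contains a real tuple $h'$ such that $X\cap\{h'=0\}$ is an irreducible curve and the intersection is transversal at some point of $U$.
\end{lemma}
\begin{proof}
Outside $P$, the elements of $\mathcal V$ take arbitrary values at any two points, and arbitrary first-order jets at any one point. So $h_i$ and a basis of $\mathcal V$ define an injective morphism from $X\setminus P$ to a projective space. By Bertini's theorem \cite[Thm.~6.3]{Jou}, the preimage of a generic hyperplane under a morphism from an irreducible variety is irreducible when the image has dimension at least two. Applying this $e$ times shows that $(X\setminus P)\cap\{h'=0\}$ is an irreducible curve for generic $h'$. No point of $P$ is isolated in $X\cap\{h'=0\}$, as there are only $e$ equations.

Some real tuple vanishes transversally at a point of $U\setminus P$. All nearby real tuples then have a transversal zero in $U$, and they form a Zariski dense set.
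\end{proof}

\section{Optimal liftings}\label{sec:main}
On a nonconvex set, nonnegative polynomials need not detect the distance to the set to first order. We therefore let $\Lambda_\bg$ be the infimum of all $\alpha\ge1$ with the following property: for each $d$ there is $C_d$ such that
\begin{equation}\label{eq:Lambda}
\max\{0,-h(x)\}^{\alpha}\le C_d\,G(x),\qquad x\in[-1,1]^n,
\end{equation}
whenever $h\ge0$ on $S_\bg$, $\deg h\le d$ and $\|h\|_{\sup}\le1$.

Markov's inequality gives $\Lambda_\bg\le\Lg$. The polynomials $z\mapsto|z-x|^2-\dist(x,S_\bg)^2$ give $\Lambda_\bg\ge\Lg/2$. If $S_\bg$ is convex, its supporting affine functions give $\Lambda_\bg=\Lg$.

\begin{theorem}\label{thm:general}
If $S_0\neq\emptyset$, then $2\Lambda_\bg-1\le\theta_\bg\le2\Lambda_\bg$.
\end{theorem}
\begin{proof}
Here constants may also depend on $d$ and on the exponents $\alpha,\theta$.

The upper bound follows the proof of Theorem~\ref{thm:source}. Let $\alpha$ satisfy \eqref{eq:Lambda}, and let $\|f\|_{\sup}=1$ and $f_{\min}=\varepsilon>0$. On $[-1,1]^n$,
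\[
f\ge\varepsilon-CG^{1/\alpha}\ge\varepsilon/2-C\varepsilon^{1-2\alpha}G^2.
\]
Since $G(x)\le|u-\bg(x)|$ on $T$, the lifting $f+C\varepsilon^{1-2\alpha}|u-\bg|^2$ shows that $2\alpha$ is admissible.

Conversely, let $\theta$ be admissible. Take $h$ as in \eqref{eq:Lambda} and $x\in[-1,1]^n$ with $h(x)=-2\varepsilon<0$. Then $f=h+\varepsilon$ has a positive lifting of bounded degree with
\[
\max_TF\le C\kappa(f)^\theta f_{\min}\le C\varepsilon^{1-\theta}.
\]
By Lemma~\ref{lem:mult}(i), $|a_j|\le C\varepsilon^{(1-\theta)/2}$ on a fixed closed ball in $S_0$. The $a_j$ have bounded degree, so the same estimate holds on $[-1,1]^n$. Put $s=\varepsilon^{(1-\theta)/2}G(x)$. Lemma~\ref{lem:mult}(ii) gives $\varepsilon\le C(s+s^2)$, and hence $s\ge c\varepsilon$. Thus \eqref{eq:Lambda} holds with $\alpha=(1+\theta)/2$.
\end{proof}

\subsection{Convex bodies defined by one constraint}
The last proof estimates the multipliers on a fixed ball. Using a ball close to the minimizer closes the gap when $m=1$.

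\begin{theorem}\label{thm:convex}
Let $m=1$, let $S_\bg$ be convex with nonempty interior, and assume $\Lg>1$. Then $\theta_\bg=2\Lg$, and the lower bound is attained by polynomials of degree one.
\end{theorem}
\begin{proof}
Write $L=\Lg$. For small $t>0$, the function $\varphi(t)=\min\{G(x):\dist(x,S_\bg)=t\}$ is positive and semialgebraic. Its Puiseux expansion and the minimality of $L$ give $ct^L\le\varphi(t)\le Ct^L$.

For small $\varepsilon$, choose $x$ attaining $\varphi(2\varepsilon)$. Let $y$ be its projection onto $S_\bg$, let $v=(x-y)/(2\varepsilon)$, and put
\[
f(z)=\varepsilon-v\cdot(z-y).
\]
Then $f_{\min}=\varepsilon$, $f(x)=-\varepsilon$ and $\kappa(f)\le C/\varepsilon$. Let $F$ be a positive lifting of $f$ of degree at most $D$, and let $M=\max_TF$. From now on constants may depend on $D$.

Let $\delta=K\varepsilon$ with $K\ge2$ and $\delta$ small, and let $B$ be the closed ball of radius $\delta$ centered at $y$. By convexity, $B\cap S_\bg$ contains a ball $B'$ of radius $c\delta$. For polynomials of bounded degree, the sup-norms on $B$ and $B'$ are comparable, and $\|a_1\|_{B'}\|g_1\|_{B'}\le C\|a_1g_1\|_{B'}$. Both facts follow by rescaling to the unit ball, so their constants do not depend on $\delta$. Moreover,
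\[
\|g_1\|_B\ge G(y+\delta v)\ge\varphi(\delta)\ge c\delta^L .
\]
As $f\le2\delta$ on $B'$, Lemma~\ref{lem:mult}(i) gives $|a_1(x)|\le C(\delta^{1-L}+\sqrt{M\delta})$. By Lemma~\ref{lem:mult}(ii),
\[
\varepsilon\le CK^{1-L}\varepsilon+C\sqrt{MK\varepsilon}\;\varepsilon^L+CM\varepsilon^{2L}.
\]
Since $L>1$, we can fix $K$ with $CK^{1-L}\le\frac12$. It follows that $M\ge c\varepsilon^{1-2L}$ for small $\varepsilon$, so $\kappa_T(F)\ge M/\varepsilon\ge c\varepsilon^{-2L}$. Theorem~\ref{thm:source} gives the matching upper bound.
\end{proof}

\subsection{Regular constraints}
Under LICQ, the lifting in Theorem~\ref{thm:source} can be improved by a term that is linear in $u-\bg(x)$.

\begin{theorem}\label{thm:regular}
Assume that $\bg$ satisfies LICQ, and let $f>0$ on $S_\bg$ have degree $d\ge1$.
\begin{enumerate}
\item For each integer $k\ge1$, $f$ has a positive lifting of degree at most $d+Ck$ with
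\[
\kappa_T(F)\le Cd^4\big(\kappa(f)+e^{-k}\kappa(f)^2\big).
\]
\item If $\bg$ is nonsingular, $f$ has a positive lifting of degree at most $d+C$ with $\kappa_T(F)\le Cd^4\kappa(f)$. Moreover, every polynomial that is nonnegative on $S_\bg$ has a nonnegative lifting.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mathbf N(x)$ be the $(n+m)\times m$ matrix with columns $(\nabla g_j,\,g_je_j)$. It has rank $m$ exactly at the points that are not singular. We first find a polynomial matrix $\mathbf R$, a polynomial $\psi$ and $\eta\ge0$ such that
\begin{equation}\label{eq:inverse}
\mathbf R\mathbf N=\psi I,\qquad \|\mathbf R\|\le C\text{ on }[-1,1]^n,\qquad |1-\psi|\le\eta\text{ on a fixed neighborhood of }S_\bg.
\end{equation}
In case (ii), the maximal minors of $\mathbf N$ generate the unit ideal. Cramer's rule then gives \eqref{eq:inverse} with $\psi=1$ and $\eta=0$, as in \cite[Sec.~5]{Nie}.

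In case (i), let $\Delta$ be a positive multiple of $\det(\mathbf N^\top\mathbf N)$ with values in $[0,1]$ on the cube. For some $\delta>0$ we have $\Delta\ge2\delta$ near $S_\bg$. Let $\beta$ be the Bernstein polynomial of degree $\lceil k/\delta^2\rceil$ of the concave function $\min\{1,t/\delta\}$. Then $0\le\beta(t)\le\min\{1,t/\delta\}$ on $[0,1]$, and $1-\beta\le e^{-k}$ on $[2\delta,1]$ by Hoeffding's inequality. So $\psi=\beta(\Delta)$ and $\mathbf R=\psi\,(\mathbf N^\top\mathbf N)^{-1}\mathbf N^\top$ are polynomial, have degree at most $Ck$, and satisfy \eqref{eq:inverse} with $\eta=e^{-k}$.

Write the rows of $\mathbf R$ as $(v_i,w_i)$, with $v_i\in\R[x]^n$. For $(x,u)\in T$ put
\[
r=u-\bg(x),\qquad x'=x+\sum_ir_iv_i(x),\qquad F_1(x,u)=f(x)+\sum_ir_i\,v_i(x)\cdot\nabla f(x).
\]
Suppose that $|r|\le r_0$, for a small constant $r_0$. Since $G(x)\le|r|$, both $x$ and $x'$ are close to $S_\bg$ and lie in the cube. By \eqref{eq:inverse},
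\[
g_j(x')=u_j\Big(1-\sum_ir_iw_{ij}\Big)+(\psi-1)r_j+O(|r|^2)\ge-\eta|r|-C|r|^2.
\]
As $\Lg=1$, we get $\dist(x',S_\bg)\le C(\eta|r|+|r|^2)$. Markov's inequality bounds $\nabla f$ by $Cd^2\|f\|_{\sup}$, and $|F_1(x,u)-f(x')|$ by $Cd^4\|f\|_{\sup}|r|^2$. Therefore
\begin{equation}\label{eq:F1}
F_1\ge f_{\min}-Cd^2\|f\|_{\sup}\,\eta|r|-Cd^4\|f\|_{\sup}|r|^2.
\end{equation}
Since $|F_1|\le Cd^2\|f\|_{\sup}$ on $T$, this also holds for $|r|\ge r_0$, with a larger $C$. By the AM--GM inequality, the lifting
\[
F=F_1+Cd^4\|f\|_{\sup}\big(1+\eta^2\kappa(f)\big)|r|^2
\]
is at least $f_{\min}/2$ on $T$. This gives both bounds on $\kappa_T(F)$. The derivation of \eqref{eq:F1} is also valid for $f_{\min}=0$, which proves the last assertion.
\end{proof}

\subsection{Singular constraints}
We now show that the behavior in Example~\ref{ex:frustum} is produced by every singular point.

\begin{theorem}\label{thm:singular}
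Let $n\ge3$, and let $\bg$ be a facet description with a singular point in $\CC^n$. There is $f\in\R[x]$ with $f_{\min}=0$ such that, for all $\varepsilon\ge0$ and $D\ge1$, every nonnegative lifting $F$ of $f+\varepsilon$ of degree at most $D$ satisfies
\[
\varepsilon\max_TF\ge e^{-CD}.
\]
In particular, $f$ has no nonnegative lifting, positive liftings of $f+\varepsilon$ satisfy $\kappa_T(F)\ge e^{-CD}\varepsilon^{-2}$, and $\theta_\bg\ge2$.
\end{theorem}

Put $g_0:=0$ and $X_j:=\{x\in\CC^n:g_j(x)=0\}$, so that $X_0=\CC^n$. A \emph{curve of type $j$} is an irreducible algebraic curve in $X_j$ that is defined over $\R$ and contains an arc of $S_j$.

Let $Z$ be a finite union of such curves, of any types. Let $J(Z)\subset\CC[x]$ be the ideal of all $f$ that vanish on $Z$ and satisfy $df=0$ on the curves of type $0$ and $df\wedge dg_j=0$ on those of type $j\ge1$. Here $df$ is the differential in $\CC^n$. For $f\in J(Z)$, define a rational function $\lambda_f$ on $Z$ by
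\[
\nabla f=\lambda_f\nabla g_j\ \text{ on curves of type }j\ge1,\qquad \lambda_f=0\ \text{ on curves of type }0.
\]
Let $\hat\lambda_f$ equal $\lambda_f$ on the curves of type $1$ and zero on the others. It is the Lagrange multiplier of $g_1$.

\begin{proposition}\label{prop:objective}
Under the hypotheses of Theorem~\ref{thm:singular}, and after renumbering the constraints, there are $Z$ as above, a point $p\in Z$, and a real $f\in J(Z)$ such that $f\ge0$ on $S_\bg$ and $\hat\lambda_f$ is not regular at $p$.
\end{proposition}

We prove the proposition in Section~\ref{sec:construction}.

\begin{proof}[Proof of Theorem~\ref{thm:singular}]
Take $Z$ and $f$ from Proposition~\ref{prop:objective}. Choose $E$ as in Lemma~\ref{lem:approx}, with the arc of each curve of type $j$ inside $S_j$. Put $\eta=D^2(\varepsilon\max_TF)^{1/2}$, and note that $\eta\ge\varepsilon$.

On such an arc we have $f=0$, and the constraints $g_i$ with $i\neq j$ are bounded away from zero. So is $|\nabla g_j|$ if $j\ge1$. Lemma~\ref{lem:mult}(i) gives $|a_i|\le C\eta$ for $i\ne j$, and then $|a_j-\lambda_f|\le C\eta$ if $j\ge1$. Hence $\max_E|a_1-\hat\lambda_f|\le C\eta$, and Lemma~\ref{lem:approx} gives $\eta\ge e^{-CD}$. The remaining assertions follow because $\min_TF\le\varepsilon$.
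\end{proof}

\begin{corollary}\label{cor:main}
Let $n\ge3$ and let $\bg$ be a facet description.
\begin{enumerate}
\item Suppose that $\Lg=1$, or that $m=1$ and $S_\bg$ is convex. Then $\theta_\bg=1$ if $\bg$ is nonsingular, and $\theta_\bg=2\Lg$ otherwise.
\item If $S_\bg$ is convex, then $\theta_\bg=\Lg$ if and only if $\bg$ is nonsingular.
\item Every polynomial that is nonnegative on $S_\bg$ has a nonnegative lifting if and only if $\bg$ is nonsingular.
\item Let $\bg$ be singular and satisfy LICQ, let $f$ be as in Theorem~\ref{thm:singular}, and fix $1<\theta<2$. As $\varepsilon\to0$, the least degree of a positive lifting of $f+\varepsilon$ with $\kappa_T(F)\le\varepsilon^{-\theta}$ is $\Theta(\log(1/\varepsilon))$.
\end{enumerate}
\end{corollary}
\begin{proof}
Parts (iii) and (iv) combine Theorems~\ref{thm:regular} and~\ref{thm:singular}. Together with Theorem~\ref{thm:source}, these two theorems also give (i) and (ii) when $\Lg=1$. If $\Lg>1$, then $\bg$ is singular, (i) is Theorem~\ref{thm:convex}, and (ii) follows from Theorem~\ref{thm:general}.
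\end{proof}

\begin{example}
The polynomials
\[
\tfrac14-x_1^2-x_2^2-x_3^2\qquad\text{and}\qquad(1+x_3^2)^2\big(\tfrac14-x_3^2\big)-x_1^2-x_2^2
\]
are irreducible and strongly concave. Each defines a smooth convex body and satisfies LICQ. After scaling, the first has lifting exponent $1$. The second has lifting exponent $2$, because it is singular at $(0,0,\pm\ii)$.
\end{example}

\subsection{Construction of the objective}\label{sec:construction}
The proof of Proposition~\ref{prop:objective} has three parts. We solve a holomorphic version of the problem at the singular point, replace its curves and its function by real algebraic ones, and then correct signs on $S_\bg$. In this section $n\ge3$ and $\bg$ is a facet description.

Fix a singular point $p$. Renumber the constraints so that $g_1,\dots,g_k$ vanish at $p$ and their gradients at $p$ form a minimal dependent family. An \emph{obstruction} consists of branches $\gamma_l:(\CC,0)\to(X_{j_l},p)$, $l=1,\dots,s$, with distinct images, together with $Q\in\cO$ and $\mu_l\in\CC\{t\}$, such that
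\begin{equation}\label{eq:obs}
Q\circ\gamma_l=0,\qquad(\nabla Q)\circ\gamma_l=\mu_l\,(\nabla g_{j_l})\circ\gamma_l,\qquad\hat\mu\notin\gamma^*\cO .
\end{equation}
Here $\hat\mu_l=\mu_l$ if $j_l=1$, and $\hat\mu_l=0$ otherwise. We call $j_l$ the type of $\gamma_l$.

We use the following observation twice. If a power series $q(z_1,\dots,z_r)$ has order at least two and its quadratic part is diagonal, then inspection of its monomials gives
\begin{equation}\label{eq:split}
q\in(z_2,\dots,z_r)^2+(z_1^2).
\end{equation}

\begin{lemma}\label{lem:local}
If $k\ge2$, there is an obstruction with types in $\{0,\dots,k\}$.
\end{lemma}
\begin{proof}
There are nonzero $c_j\in\CC$ with $\sum_{j\le k}c_jg_j\in\mm^2$. Complete $g_1,\dots,g_{k-1}$ to local coordinates by $z=(z_1,\dots,z_{n-k+1})$. Write $\sum_jc_jg_j=q(z)+\sum_{j<k}b_jg_j$ with $b_j\in\mm$. Put $y_j=(c_j-b_j)g_j$ for $j<k$, and $y_k=c_kg_k$. Then $(y_1,\dots,y_{k-1},z)$ are local coordinates and
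\[
y_1+\dots+y_k=q(z),\qquad q\in(z)^2.
\]
Each $y_j$ is $g_j$ times a unit, so it suffices to satisfy \eqref{eq:obs} with $y_j$ in place of $g_j$.

\smallskip\noindent\emph{Case $k=2$.}
There are at least two variables $z_i$. Diagonalize the quadratic part of $q$. By \eqref{eq:split}, $q=q_1+q_2$ with $q_1\in(z_2,\dots,z_{n-1})^2$ and $q_2\in(z_1^2)$. Let $Q=y_1-q_1=q_2-y_2$. For $j=1,2$, let $\gamma_j$ be the branch of type $j$ given by $y_j=0$, $z=te_j$. Then $\mu_1=1$ and $\mu_2=-1$. The tuple $\hat\mu=(1,0)$ takes two values at $p$, so it is not in $\gamma^*\cO$.

\smallskip\noindent\emph{Case $k\ge4$.}
Let $\ell_1,\dots,\ell_{k-1}$ be the standard basis of $\CC^{k-1}$, and let $\ell_k=-\sum_{j<k}\ell_j$. Let $\mathbf A$ be the symmetric matrix with zero diagonal and off-diagonal entries $d_id_j$, where $(d_1,\dots,d_{k-1})=(1,\dots,1,\frac{3-k}2)$. It is invertible and its entries sum to zero, so $\ell_j^\top\mathbf A\ell_j=0$ for all $j\le k$. The vectors $v_j=\mathbf A\ell_j$ are pairwise independent. With $\Omega(y)=\frac12y^\top\mathbf A^{-1}y$, they satisfy
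\begin{equation}\label{eq:quadric}
\ell_j^\top v_j=0,\qquad\Omega(v_j)=0,\qquad\nabla\Omega(v_j)=\ell_j,\qquad\sum_jv_j=0.
\end{equation}
Take $Q=\Omega(y_1,\dots,y_{k-1})$ and the branches $\gamma_j(t)=(tv_j,0)$, of type $j$. Since $q$ and $dq$ vanish on $z=0$, we get $\mu_j=t$. If $\hat\mu=\gamma^*a$, the linear part of $a$ is $1$ at $(v_1,0)$ and $0$ at the other $(v_j,0)$. This contradicts $\sum_jv_j=0$.

\smallskip\noindent\emph{Case $k=3$, $q\neq0$.}
Take $\Omega$ and $v_1,\dots,v_4\in\CC^3$ from the case $k=4$. The coordinate sums $s_j$ of the $v_j$ are $\frac12,\frac12,-1,0$. Write $y=(y_1,y_2,y_3)$ and put $Q=\Omega(y)$. On a line where $q$ is not identically zero, choose a local parameter $t$ with $q(z(t))=t^r$.

For $j\le3$, let $\gamma_j$ be given by $z=z(t)$, $y=t^rv_j/s_j$. By \eqref{eq:quadric}, it has type $j$ and $\mu_j=t^r/s_j$. Let $\gamma_4$ be given by $z=0$, $y=tv_4$. On it $Q=0$ and $dQ=-t\,dq=0$, and we give it type $0$.

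Suppose that $\hat\mu=\gamma^*a$. Let $\alpha_1,\alpha_2,\beta$ be the coefficients of $y_1,y_2,t^r$ in $a(y_1,y_2,z(t))$, and put
\[
\ell(y)=\alpha_1y_1+\alpha_2y_2+\beta(y_1+y_2+y_3).
\]
For $j\le3$, the coefficient of $t^r$ in $a\circ\gamma_j$ is $\ell(v_j)/s_j$. The coefficient of $t$ in $a\circ\gamma_4$ is $\ell(v_4)$. So $\ell$ takes the values $1,0,0,0$ on the $v_j$, which is again impossible.

\smallskip\noindent\emph{Case $k=3$, $q=0$.}
We use only the coordinates $y_1,y_2,z_1$. The others will be zero on the branches and absent from $Q$. Let $W$ be the group of the $16$ monomial $2\times2$ matrices whose two nonzero entries are fourth roots of unity with product $\pm1$. It acts on $\xi\in\CC^2$ and fixes
\[
y_1(\xi)=(\xi_1^2+\xi_2^2)^2,\qquad y_2(\xi)=-(\xi_1^2-\xi_2^2)^2,\qquad y_3(\xi)=-4\xi_1^2\xi_2^2,
\]
whose sum is zero. The forms $y_1,y_2$ are coprime and the product of their degrees is $|W|$, so they generate the invariant ring. The group has six reflections, all of order two. Their mirrors are the six lines $y_1y_2y_3=0$. The other nine nontrivial elements fix only the origin.

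Let $\psi$ be a generic polynomial of degree at most three on $\CC^2$ with $\psi(0)=0$. Define a polynomial $Q$ and a finite map $\phi$ by
\[
Q(y_1(\xi),y_2(\xi),z_1)=\prod_{\sigma\in W}\big(z_1-\psi(\sigma\xi)\big),\qquad
\phi(\xi)=(y_1(\xi),y_2(\xi),\psi(\xi)).
\]
For $\sigma\ne1$, let $H_\sigma$ be the germ at $0$ of $\{\psi=\psi\circ\sigma\}$. By genericity, the linear part of $\psi-\psi\circ\sigma$ is nonzero, and it vanishes on a mirror only if $\sigma$ is the reflection in that mirror. So $H_\sigma$ is a smooth curve, and it is a mirror exactly when $\sigma$ is a reflection.

The $15$ curves $H_\sigma$ are distinct. Indeed, let $\sigma\neq\tau$ be nontrivial and let $\xi$ lie on no mirror. Then $\psi(\xi)=\psi(\sigma\xi)=\psi(\tau\xi)$ imposes two independent conditions on $\psi$. For generic $\psi$ it therefore has finitely many such solutions $\xi$.

As branches we take the distinct images $\phi(H_\sigma)$. Clearly $Q$ vanishes on them. If $\sigma$ is not a reflection, then $y_1,y_2$ are local coordinates at the nonzero points of $H_\sigma$, and two factors of $Q$ vanish there. So $dQ=0$ on $\phi(H_\sigma)$, and we give this branch type $0$.

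Now let $\sigma$ be a reflection with $y_j=0$ on $H_\sigma$. We give $\phi(H_\sigma)$ type $j$. Put $\psi_\pm=\frac12(\psi\pm\psi\circ\sigma)$ and write
\[
Q=\big((z_1-\psi_+)^2-\psi_-^2\big)\,\Pi,
\]
where $\Pi$ is the product of the other $14$ factors. Near a nonzero point of $H_\sigma$, the functions $\psi_+$, $\psi_-^2/y_j$ and $\Pi$ are holomorphic and $\sigma$-invariant. They are therefore holomorphic in $y_1,y_2,z_1$. Hence
\[
dQ=\mu\,dy_j\ \text{ on }\phi(H_\sigma),\qquad\mu=-\Pi\,\psi_-^2/y_j .
\]
On the line $H_\sigma$, with $z_1=\psi$, the function $\Pi$ has order $14$ at the origin, and $\psi_-^2/y_j$ has a pole of order $2$. Thus $\mu\circ\phi$ has order exactly $12$.

If $\hat\mu=\gamma^*a$, then $a\circ\phi$ vanishes on the $13$ curves $H_\sigma$ that are not contained in $y_1=0$. So it has order at least $13$ at the origin. But its restriction to a mirror in $y_1=0$ has order $12$, a contradiction.
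\end{proof}

\begin{lemma}\label{lem:stable}
For every obstruction there is $N$ with the following property. Any holomorphic germs $\gamma_l':(\CC,0)\to(X_{j_l},p)$ with $\gamma_l'\equiv\gamma_l\pmod{t^N}$ are the branches of an obstruction with the same types.
\end{lemma}
\begin{proof}
Let $P_l\subset\cO$ be the ideal of $\gamma_l$. Fix $\chi_l\notin P_l$ that vanishes on all other branches, and let $K\ge2$ be large. By \eqref{eq:cond}, for large $N$ there is a map $\Phi\equiv\mathrm{id}\pmod{\mm^K}$ with $\Phi\circ\gamma_l=\gamma'_l$ for all $l$. It is biholomorphic. So the $\gamma'_l$ are branches with distinct images, and $(\gamma')^*\cO=\gamma^*\cO$.

Fix $l$ and put $j=j_l$. By the Artin--Rees lemma,
\[
g_j\circ\Phi-g_j\in P_l\cap\mm^K\subseteq\mm^{K-K_0}P_l,
\]
with $K_0$ independent of $K$. Write this difference as $\sum_\nu b_\nu h_\nu$, with $b_\nu\in\mm^{K-K_0}$ and $h_\nu\in P_l$. If $K$ is large, \eqref{eq:cond} provides $\beta_\nu\in\cO$ that equals $\mu_lb_\nu/\chi_l$ on $\gamma_l$ and vanishes on the other branches.

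The germ $Q_l=\chi_l\sum_\nu\beta_\nu h_\nu$ vanishes on all branches. Its gradient is $\mu_l\nabla(g_j\circ\Phi-g_j)$ on $\gamma_l$ and zero on the others. Hence $(Q+\sum_lQ_l)\circ\Phi^{-1}$ satisfies \eqref{eq:obs} for $\gamma'$, with the same $\mu_l$.
\end{proof}

Let $\Gamma$ be a curve germ at $p$ and $Z$ an algebraic curve. If $p\notin\R^n$, we say that $Z$ \emph{realizes} $\Gamma$ when its germ at $p$ is $\Gamma$. If $p\in\R^n$, we require that its germ be $\Gamma\cup\overline\Gamma$, and that $\Gamma$ and its conjugate $\overline\Gamma$ have no common branch. In the second case $p$ is an isolated real point of $Z$.

\begin{lemma}\label{lem:global}
There is a finite union $Z$ of curves of types in $\{0,\dots,k\}$ that realizes the union $\Gamma$ of the branches of an obstruction. Each branch has the type of the curve that contains it, and each curve contains a branch.
\end{lemma}
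\begin{proof}
We first construct one curve. Let $j\le k$ and $e=\dim X_j\ge2$. Let $h_1,\dots,h_e$ be holomorphic germs in $(x,w)\in\CC^{n+1}$ that vanish at $(p,\ii)$. This point is not real, so real polynomials can match these germs to any order $N$. Apply Lemma~\ref{lem:bertini} with
\[
X=X_j\times\CC,\qquad U=S_j\times\R,\qquad P=\{(p,\ii),(\bar p,-\ii)\}.
\]
We obtain an irreducible curve $\widetilde Z=X\cap\{h'=0\}$. We may require the following properties of its projection $\pi$ to $X_j$, since each holds for generic $h'$.
\begin{enumerate}
\item $\pi$ is finite. It suffices that $h_1'$ contain the monomial $w^R$.
\item $\pi^{-1}(p)\subseteq P$. Indeed, every other point of the line $\{p\}\times\CC$ imposes $e\ge2$ conditions on $h'$.
\item $\pi$ is injective outside a finite set. Indeed, the pairs of distinct points of $X\setminus P$ with the same $x$ form a family of dimension $e+2$, and each pair imposes $2e\ge e+2$ conditions.
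\item $\pi(\widetilde Z)$ differs from finitely many given curves $Y$. Indeed, $\dim(Y\times\CC)=2\le e$, so $\widetilde Z$ meets $Y\times\CC$ in a finite set.
\end{enumerate}
Then $\pi(\widetilde Z)$ is a curve of type $j$, and it realizes the image of the germ of $\widetilde Z$ at $(p,\ii)$.

Suppose that $k\ge2$, and take the obstruction of Lemma~\ref{lem:local}. The varieties $X_0,\dots,X_k$ are smooth at $p$. So the graph $t\mapsto(\gamma_l(t),\ii+t)$ is cut out in $X_{j_l}\times\CC$ by $e$ germs with independent differentials. Apply the construction to these germs. By the implicit function theorem, $\widetilde Z$ is near $(p,\ii)$ the graph of some $\gamma_l'\equiv\gamma_l\pmod{t^N}$. Do this for every $l$, choosing distinct curves, and apply Lemma~\ref{lem:stable}.

Suppose that $k=1$, so that $g_1\in\mm^2$. Choose complex affine coordinates $\xi$, centered at $p$, in which the quadratic part of $g_1$ is diagonal. As above, there is a curve of type $0$ that realizes a smooth branch $\gamma_0$ tangent to the $\xi_1$-axis. Next apply the construction with $j=1$, $N=2$, $h_1=\xi_1$, $h_2=w-\ii$, and all other $h_i$ equal to zero. Solve $h_2'=0$ for $w$ and substitute the result in $h_1'$. This gives a germ $z_1\equiv\xi_1\pmod{\mm^2}$ that vanishes on the realized germ $\Gamma_1\subset X_1$.

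Complete $z_1$ to local coordinates by germs $z_i\equiv\xi_i\pmod{\mm^2}$, $i\ge2$, that vanish on $\gamma_0$. By \eqref{eq:split}, $g_1=Q+bz_1^2$ with $Q\in(z_2,\dots,z_n)^2$. Then $Q$ vanishes on $\gamma_0$ and on $\Gamma_1$. Its gradient is zero on $\gamma_0$ and equals $\nabla g_1$ on $\Gamma_1$. So $\hat\mu$ takes both values $0$ and $1$ at $p$, and we have an obstruction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:objective}]
Take $Z$, $\Gamma$ and the obstruction $(\gamma,Q,\mu)$ from Lemma~\ref{lem:global}, and let $J=J(Z)$. The ideal $J$ has real generators and $I(Z)^2\subseteq J\subseteq I(Z)$. The conditions that define $J$ are $\CC[x]$-linear on $I(Z)$. By flatness, $J\cO$ consists of the germs that satisfy the same conditions near $p$.

\smallskip\noindent\emph{Step 1: a real polynomial.}
Let $N$ be large. Below, $N_0,N_1,N_2$ are integers that do not depend on $N$.

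Suppose that $p$ is not real. Then $Q\in J\cO$. Write $Q$ in terms of real generators of $J$, and replace the coefficients by real polynomials with the same jets at $p$. This gives a real $f_0\in J$ with $f_0\equiv Q\pmod{\mm^N}$. In this case put $Q^*=1$, $A=1$, $B=0$ and $Z'=\emptyset$.

Suppose that $p$ is real. Choose a germ $\chi$ that vanishes on $\Gamma$ and on no branch of $\overline\Gamma$. Adding a generic multiple of $\chi^2$ to $Q$ preserves \eqref{eq:obs}, so we may assume that $Q$ vanishes on no branch of $\overline\Gamma$. Let $Q^*$ be obtained by conjugating the coefficients of $Q$. Then $Q^*$ vanishes on no branch of $\Gamma$, and $QQ^*\in J\cO$. By the analytic Nullstellensatz,
\begin{equation}\label{eq:primary}
\mm^{N_0}\subseteq J\cO+(Q,Q^*)^2\qquad\text{for some }N_0.
\end{equation}
Apply Lemma~\ref{lem:bertini} with $X=\CC^n$, $U=S_0$ and $P=\{p\}$. It gives real polynomials $A,B,h_3,\dots,h_{n-1}$ that cut out a curve $Z'$ of type $0$, with
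\[
A+\ii B\equiv Q,\qquad h_i\equiv0\pmod{\mm^N}.
\]
A generically reduced complete intersection is reduced, so these polynomials generate $I(Z')$. Thus
\begin{equation}\label{eq:Zprime}
I(Z')\cO\subseteq(Q,Q^*)+\mm^N.
\end{equation}
For $N>N_0$, Nakayama's lemma allows us to replace $(Q,Q^*)$ by $(A,B)$ in \eqref{eq:primary}. Let $\mm_p\subset\CC[x]$ be the ideal of $p$. We claim that
\[
A^2+B^2\in J+\mm_p^{N-N_0}(A,B)^2.
\]
This can be checked locally. It is trivial away from $p$. At $p$ it follows from $A^2+B^2-QQ^*\in\mm^N$ and faithful flatness. Taking real parts, we find a real $f_0\in J$ with
\[
f_0-(A^2+B^2)\in\mm_p^{N-N_0}(A,B)^2.
\]
In particular, $f_0\ge0$ near $p$ in $\R^n$.

In both cases $f_0\in J\cap(A,B)^2\subseteq J(Z\cup Z')$, the inclusion \eqref{eq:Zprime} holds, and $f_0\equiv QQ^*\pmod{\mm^{N-N_0}}$, with $N_0=0$ for nonreal $p$. For large $N$, the polynomial $A-\ii B$ vanishes on no branch of $\Gamma$, so $Z\cap\{A=B=0\}$ is finite.

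\smallskip\noindent\emph{Step 2: the multiplier is not regular.}
The gradient of $g_1$ does not vanish identically on any branch of type $1$. So \eqref{eq:obs} gives
\[
\gamma^*\hat\lambda_{f_0}\equiv(\gamma^*Q^*)\,\hat\mu\pmod{t^{N-N_1}}.
\]
Suppose that $a\in\cO$ agrees with $\hat\lambda_{f_0}$ on $Z\cup Z'$ near $p$. Then $a$ vanishes on $Z'$. By \eqref{eq:Zprime}, $\gamma^*a\equiv\gamma^*(\alpha Q^*)\pmod{t^N}$ for some $\alpha\in\cO$. Dividing by $\gamma^*Q^*$ gives $\hat\mu\equiv\gamma^*\alpha\pmod{t^{N-N_2}}$. For large $N$, \eqref{eq:cond} then implies $\hat\mu\in\gamma^*\cO$, a contradiction. Fix such an $N$.

\smallskip\noindent\emph{Step 3: signs of the multipliers.}
Write $\lambda_{f_0}=b_1/b_2$ on $Z$, where $b_1,b_2$ are real polynomials and $b_2$ vanishes identically on no component. Let $Y$ be the set of points of $S_\bg\setminus\{p\}$ on those components of $Z$ where $b_1$ is not identically zero. It is compact, because $p$ is either nonreal or an isolated real point of $Z$.

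Let $\mathcal B$ consist of the following points of $S_\bg\setminus\{p\}$: the singular points of $Z$, the points of $Z\cap\{A=B=0\}$, the points of a curve of type $j$ in $Z$ that are not in $S_j$, and the zeros of $b_1b_2$ on $Y$. This set is finite. Choose a product $\omega$ of squares of real affine functions that vanishes on $\mathcal B$ and not at $p$.

The polynomial $\sigma(x)=\sum_i(x_i-\operatorname{Re}p_i)^2+|\operatorname{Im}p|^2$ vanishes at $p$ and is positive on $Y$. By the {\L}ojasiewicz inequality \cite[Cor.~2.6.7]{BCR}, there are $\delta>0$ and an integer $K\ge1$ with $\delta\omega^K\le|\sigma b_1b_2|$ on $Y$. Put
\[
h=\sigma b_1b_2+\delta\omega^K,\qquad f_1=hf_0 .
\]
Then $h(p)\ne0$, and $h(p)>0$ if $p$ is real. Moreover, $\lambda_{f_1}=h\lambda_{f_0}\ge0$ at all points of $Z\cap S_\bg$ outside $\mathcal B\cup\{p\}$.

\smallskip\noindent\emph{Step 4: nonnegativity.}
Let $\phi_\nu$ be real generators of $I(Z)$, and put $\Sigma=(A^2+B^2)\sum_\nu\phi_\nu^2$. We claim that each $x\in S_\bg\setminus\mathcal B$ has a neighborhood in $S_\bg$ on which $f_1\ge-C_x\Sigma$, for some constant $C_x$.

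If $x=p$, then $f_1\ge0$ near $x$. If $x\notin Z$, the claim follows from $f_1\in(A,B)^2$. Otherwise $x\in S_j$ is a smooth point of $Z$ on a curve of type $j$, and $\Sigma\ge c\dist(\cdot,Z\cap\R^n)^2$ near $x$. Let $x'\in S_\bg$ be close to $x$, and let $y$ be its nearest point in $Z\cap\R^n$. Taylor's formula for $f_1$ and $g_j$ at $y$ gives
\[
f_1(x')=\lambda_{f_1}(y)\,g_j(x')+O(|x'-y|^2).
\]
The first term is nonnegative by Step~3, which proves the claim.

The polynomial $f_1$ vanishes at the real zeros of $\Sigma$. Define $\rho=\max\{0,-f_1\}/\Sigma$ on $S_\bg$, with $\rho=0$ where $\Sigma=0$. By the claim, $\rho$ is locally bounded outside $\mathcal B$. Hence $\sup\{\rho(x):\dist(x,\mathcal B)\ge t\}$ is a finite semialgebraic function of small $t>0$. It is therefore $O(t^{-K'})$ for some integer $K'\ge1$. Since $\omega$ vanishes on $\mathcal B$, the function $\omega^{K'}\rho$ is bounded on $S_\bg$, say by $\tau$. Thus
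\[
f:=\omega^{K'}hf_0+\tau\Sigma\ \ge0\quad\text{on }S_\bg.
\]
Finally, $f\in J(Z\cup Z')$ and $\hat\lambda_f=\omega^{K'}h\,\hat\lambda_{f_0}$. The factor $\omega^{K'}h$ is a unit in $\cO$, so $\hat\lambda_f$ is not regular at $p$ by Step~2. This proves the proposition, with the curve $Z\cup Z'$.
\end{proof}

\section{Final remarks}\label{sec:final}
When $\Lg>1$, we have not determined $\theta_\bg$ in general. Theorem~\ref{thm:general} confines it to an interval of length one, and Theorem~\ref{thm:convex} treats convex bodies with one constraint. The construction in Section~\ref{sec:construction} needs $n\ge3$, and it gives no explicit bound on the degree of the objective. In Example~\ref{ex:frustum}, degree two is enough.

Our lower bounds concern liftings and do not bound the degrees of certificates. Under LICQ, the Putinar rate announced in \cite[Thm.~2.19]{Opt} is the same as on the hypercube. Theorem~\ref{thm:singular} shows that, for singular facet descriptions with $n\ge3$, this rate cannot be obtained by inserting a lifting of bounded degree into a worst-case bound for the hypercube.

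Theorem~\ref{thm:regular}(i) points to a way around this. A hypercube bound that is polynomial in both the degree and the condition number can be applied to a lifting of degree $O(\log\kappa)$. For every tuple that satisfies LICQ, this loses only powers of $\log\kappa$.

\end{document}
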